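# On identifying generic high-order tensors and their CP rank from the eigenvalues of their unfoldings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue-based rank detectors for the CANDECOMP/PARAFAC (CP) model replace an $N$th-order tensor with $I$ entries by the eigenvalues of its $2^{N-1}-1$ unfoldings, and identify ranks up to about $\sqrt I$. We ask how much these eigenvalues actually determine. Our answers concern real or complex tensors whose dimension lengths lie between 2 and a fixed bound and whose order is sufficiently large. If $I\le(4-\delta)^N$ for a fixed $\delta>0$, the eigenvalues determine a generic tensor up to a unitary change of basis in each mode and complex conjugation. If $I\ge4^N$, they do not. Thus a generic $n\times\cdots\times n$ tensor of large order is determined exactly when $n\le3$. The largest number of generic components that can be identified from the noise-free eigenvalues is $\min(I,2^N\sqrt I)\,e^{o(N)}$, and it equals the generic rank when $I\le(4-\delta)^N$. The results concern identifiability and do not provide an efficient algorithm.

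## 1. Introduction

The CP model writes a tensor as a sum of rank-one components and is widely used in signal processing and data analysis [2]. Before it can be fitted, the number of components has to be detected.

An inexpensive approach is to unfold the tensor into matrices and keep only their eigenvalues. The generalized N-D minimum description length (MDL) detector of Liu et al. [1] uses all $2^{N-1}-1$ unfoldings along merged dimensions. It identifies ranks below the size of the most nearly square unfolding, which is at most $\sqrt I$ for a tensor with $I$ entries. In [1] this is regarded as the limit for detectors built on unfoldings.

The bound $\sqrt I$ does apply to the ranks of the unfoldings. Their eigenvalues, however, are more numerous by a factor of roughly $2^N$, and can outnumber the entries of the tensor. This raises the question: *what is lost when a tensor is replaced by the eigenvalues of all its unfoldings?*

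We give two answers, both for bounded dimension lengths and large order. First, if the geometric mean of the lengths is at most $4-\delta$, a generic tensor loses only its choice of orthonormal bases and a complex conjugation. The constant 4 is sharp. Second, for generic factors, the number of identifiable components exceeds $\sqrt I$ by a factor exponential in $N$. We find the exact exponent for all such formats, and the exact number when the geometric mean is at most $4-\delta$.

Section 2 introduces the model and Section 3 reviews earlier work. The results are presented in Section 4 and compared with the bound of [1] in Section 5. Section 6 concludes, and the two long proofs are in the appendices.

## 2. Notations and data model

*Notations:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Over $\mathbb R$, "unitary" means orthogonal and "Hermitian" means symmetric. The superscript $H$ is the conjugate transpose, and $\langle u,v\rangle=u^Hv$. Throughout, $K$ is fixed and
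$$2\le I_n\le K,\qquad n\in[N]=\{1,\dots,N\}.$$
For $S\subseteq[N]$, called a *cut*, put $I_S=\prod_{n\in S}I_n$ and $V_S=\bigotimes_{n\in S}\mathbb F^{I_n}$. Write $I=I_{[N]}$ and $V=V_{[N]}$. Dimensions and gradients are taken over $\mathbb R$, so $D=\dim V$ is $I$ or $2I$. A property is *generic* if it holds outside a proper real algebraic subset of the parameters. We use the standard dimension theory of semialgebraic sets [15].

The $S$-mode unfolding of $X\in V$ is the $I_S\times I_{S^c}$ matrix $X_S$, and $\rho_S=\rho_S(X)=X_SX_S^H$.

**Definition 2.1.** Two tensors are *isospectral* if their matrices $\rho_S$ have the same eigenvalues for each $S$. They are *equivalent* if $X'=gX$ or $X'=g\bar X$ for some $g$ in the group $G$ of products $U_1\otimes\cdots\otimes U_N$ of unitary matrices.

Equivalent tensors are isospectral. The eigenvalues carry the same information as the proper polynomial map
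$$\Phi(X)=\big(\operatorname{tr}\rho_S^j\big)_{S\subseteq[N],\,1\le j\le I}.$$
The gradients of its components span
$$W(X)=\operatorname{span}_{\mathbb R}\{\rho_S^jX_S:\ S\subseteq[N],\ j\ge0\}\subseteq V,$$
and $\mathcal K(X)=\ker d\Phi_X=W(X)^\perp$. A pair of complementary cuts contributes at most $\sqrt I$ dimensions, so
$$\dim W(X)\le2^{N-1}\sqrt I.\tag{1}$$

Let $\mathfrak u_S$ consist of the skew-Hermitian operators on $V_S$, acting on $V$. The Lie algebra of $G$ is $\mathfrak g=\sum_n\mathfrak u_{\{n\}}$, and always $\mathfrak gX\subseteq\mathcal K(X)$.

The CP model with $R$ components is
$$X=\sum_{r=1}^Rp_r,\qquad p_r=a_r^{(1)}\otimes\cdots\otimes a_r^{(N)}.\tag{2}$$
These tensors form a set $\mathcal S_R$, whose generic elements are those with generic factors. We write $p_{r,S}=\bigotimes_{n\in S}a_r^{(n)}$. Let $T_p$ be the tangent space at $p$ to the rank-one tensors, and put $\mathcal T=\sum_rT_{p_r}$, so that $\dim\mathcal T\le2RNK$. The number
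$$w_R=\max_{X\in\mathcal S_R}\dim W(X)$$
is attained generically and is nondecreasing in $R$. The generic rank $R_{\rm gen}\le I$ is the least $R$ for which $\mathcal S_R$ has interior points.

**Definition 2.2.** The *identifiable rank* $R^*$ is the largest $R$ with the following property. Some Borel function of $\Phi(X)$ returns $r$ for almost every choice of factors with $r$ components, for each $r=1,\dots,R$.

## 3. State-of-the-art identifiability results

### 3.1. Rank detection

The detector of [1] and the later bound of [3] are governed by
$$P_1=\max_S\min(I_S,I_{S^c}),\qquad \sqrt{I/K}\le P_1\le\sqrt I.$$
The lower estimate follows by adding modes to $S$ one at a time. Methods such as Koszul–Young flattenings go beyond $P_1$ [4], but they use the entries of the tensor. We know of no earlier result that goes beyond $P_1$ using only the eigenvalues of the unfoldings.

### 3.2. Recovery of the tensor

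Hackbusch and Uschmajew [5] asked which tensors share their single-mode singular values, and Seigal [6] treated the $2\times2\times2$ case. Single-mode spectra determine some special tensors [8], but generally leave many parameters free [7]. Inequivalent tensors that are isospectral in every unfolding are also known [9,10].

Positive results for generic tensors use more information. The full matrices $\rho_S$, including their eigenvectors, determine a generic tensor when $S$ ranges over sets of just over half the modes [11,12]. Recent work examines traces of products of different reduced matrices [13,14]. Here each unfolding supplies only its own eigenvalues.

## 4. Identifiability from multi-mode eigenvalues

### 4.1. Number of independent eigenvalues

**Theorem 4.1.** *Fix $\eta,\delta\in(0,1)$. For $N$ sufficiently large in terms of $K,\eta,\delta$, and every $R\ge\sqrt{I/K}$:*

*(a) $w_R\ge e^{-\eta N}\min(I,2^N\sqrt I)$.*

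*(b) If $I\le(4-\delta)^N$, a generic $X\in\mathcal S_R$ has $\mathcal K(X)=\mathfrak gX$, and this space has dimension $\dim\mathfrak g$. In particular, this holds for generic $X\in V$.*

Appendix A contains the proof.

### 4.2. Uniqueness of the tensor

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and let $N$ be sufficiently large in terms of $K,\delta$.*

*(a) If $I\le(4-\delta)^N$ and $X\in V$ is generic, every tensor isospectral to $X$ is equivalent to $X$.*

*(b) If $I\ge4^N$, a generic tensor is isospectral to a continuum of pairwise inequivalent tensors.*

Part (a) is proved in Appendix B. For (b), inequality (1) shows that the generic fibre of $\Phi$ has dimension at least $I/2$, while $\dim G\le NK^2$.

**Remark 4.1.** A complex tensor of unit norm is a pure quantum state, and $\rho_S$ is a reduced density matrix. Hence the entanglement spectra determine a generic state of sufficiently many qubits or qutrits, up to local unitaries and conjugation. For every fixed local dimension of at least four, this fails for large $N$.

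### 4.3. Number of identifiable components

**Theorem 4.3.** *Fix $\eta,\delta\in(0,1)$. For $N$ sufficiently large in terms of $K,\eta,\delta$,*
$$e^{-\eta N}\min(I,2^N\sqrt I)\le R^*\le\min(I,2^N\sqrt I).$$
*If $I\le(4-\delta)^N$, then $R^*=R_{\rm gen}$.*

**Proof.** Let $Z_r$ be the real Zariski closure of $\Phi(\mathcal S_r)$. These sets are irreducible and nested. Put $d_r=\dim Z_r$, and let $R$ be the least $r$ with $d_r=d_{r+1}$.

We first show that $R^*=R$. For $r\le R$, almost every $r$-component model satisfies $\Phi(X)\in Z_r\setminus Z_{r-1}$, so $R^*\ge R$. Conversely, the maps from factors to spectra for $R$ and $R+1$ components both have generic rank $d_R$. Their points of smaller rank have images of smaller dimension. A Borel set containing almost every $(R+1)$-component spectrum therefore contains almost all of $\Phi(\mathcal S_{R+1})$ in $d_R$-dimensional measure. It then contains almost every $R$-component spectrum, so the two orders cannot be separated.

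The upper bound follows from $R\le d_R\le2^{N-1}\sqrt I$ and $R\le R_{\rm gen}\le I$.

Let $s_j(\rho)$ denote the $j$th elementary symmetric function of the eigenvalues of $\rho$. For $r<P_1$ and a most nearly square cut, $s_{r+1}(\rho_S)$ vanishes on $\mathcal S_r$ but not on $\mathcal S_{r+1}$. Hence $R\ge P_1$, and Theorem 4.1 applies.

For generic $X\in\mathcal S_R$, the point $\Phi(X)$ is nonsingular on $Z_R=Z_{R+1}$, with tangent space $d\Phi_X(\mathcal T)$. For every rank-one $q$, the curve $\Phi(X+tq)$ lies in this variety. Rank-one tensors span $V$, so
$$V=\mathcal T+\mathcal K(X).$$
Thus $w_R\le2RNK$, and Theorem 4.1(a) with $\eta/2$ gives the lower bound. If $I\le(4-\delta)^N$, then $\mathcal K(X)=\mathfrak gX\subseteq\mathcal T$. Therefore $\mathcal T=V$ and $R\ge R_{\rm gen}$. ∎

### 4.4. Consistency

Suppose that $Y=X+\sigma Z$ is observed, with standard Gaussian noise $Z$ and known $\sigma$. Define
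$$\hat R=\min\{r:\operatorname{dist}(\Phi(Y),\Phi(\mathcal S_r))\le\sqrt\sigma\}.$$

**Corollary 4.1.** *For a fixed format, each $r\le R^*$ and almost every $r$-component signal, $\Pr(\hat R=r)\to1$ as $\sigma\to0$.*

**Proof.** The point $\Phi(X)$ has positive distance from $Z_{r-1}$, whereas $\Phi(Y)-\Phi(X)=O(\sigma)$ for each fixed $Z$. ∎

## 5. Comparison for equal dimension lengths

The table lists exponential growth rates per mode for $n\times\cdots\times n$ tensors, with $n$ fixed and $N\to\infty$.

| $n$ | $\lim P_1^{1/N}$, as in [1] | $\lim(R^*)^{1/N}$ | Generic tensor determined up to equivalence |
|---|---|---|---|
| 2 | 1.41 | 2 | yes |
| 3 | 1.73 | 3 | yes |
| 4 | 2 | 4 | no |
| 7 | 2.65 | 5.29 | no |

For $n=2$, the generic rank is $\lceil2^N/(N+1)\rceil$ [20]. For large $N$, this many components can be identified from the eigenvalues, against $2^{\lfloor N/2\rfloor}-1$ for the generalized N-D MDL.

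## 6. Conclusion

For bounded dimension lengths and large order, the eigenvalues of all unfoldings identify exponentially more generic components than the ranks of the unfoldings do. When $I\le(4-\delta)^N$, they determine a generic tensor up to equivalence.

We have not computed the order from which the theorems hold, or decided uniqueness when $I^{1/N}$ tends to 4 from below. Efficient algorithms and quantitative noise tolerances also remain open.

## Appendix A. Proof of Theorem 4.1

Throughout the appendices $N$ is large. Put $\mathfrak g_B=\mathfrak g+\mathfrak u_B$. Let $\mathcal F$ be the set of tensors annihilated by a nonzero element of some $\mathfrak g_B$ with $|B|\le6$. It is closed, semialgebraic and $G$-invariant.

Such an element is a sum of normal operators on separate tensor factors. Either it is a nonzero scalar or one summand has two distinct eigenvalues. In both cases its rank is at least $I/K^6$. Consequently
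$$\dim\mathcal F\le D-I/K^6+O(N)\le D-\dim\mathfrak g-2.\tag{A.1}$$

We first find a sparse tensor for which $W$ is large. We then show that the remaining kernel is tangent to a low-rank model, and determine it there.

### A.1. Sparse tensors

**Lemma A.1.** *For each $\eta>0$ there is $c\in(0,0.1)$ such that $R_0=\lfloor e^{-cN}\sqrt I\rfloor$ satisfies*
$$w_{R_0}\ge\tfrac1{20}e^{-\eta N}\min(I,2^N\sqrt I).$$
*If $e^{\eta N}\sqrt I\le2^N$, then also $w_{R_0}\ge D-2R_0$.*

**Proof.** Choose $k\ge2$ with $2^{1-k}<\eta/3$, and $\gamma>0$ with $2k\gamma<\min(\eta/3,0.1)$. Put
$$c=\gamma/2,\qquad\theta=e^{-\gamma N}/\sqrt I,\qquad L=\exp(N^{2/3}).$$
By Chebyshev's inequality, at least half of all cuts satisfy $L^{-1}\le I_S/\sqrt I\le L$. Let $\mu$ be the uniform distribution on these cuts. A *line* is a row or column of an unfolding.

*1) Random supports.* A round selects $2k-1$ independent sets $C_1,\dots,C_{2k-1}$ of positions. Each set contains each position independently with probability $\theta$. Perform $2N^2$ independent rounds. By Chernoff's bound, more than $R_0$ positions are selected with probability at most $2^{-R_0}$.

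A *cycle at a position $y$* consists of a cut, rows $\alpha_0,\dots,\alpha_{k-1}$ and columns $\beta_0,\dots,\beta_{k-1}$, with $y=(\alpha_0,\beta_0)$. With $\beta_k=\beta_0$, its other positions are
$$x_{2j-1}=(\alpha_{j-1},\beta_j)\quad(1\le j\le k),\qquad x_{2j}=(\alpha_j,\beta_j)\quad(1\le j<k).$$
The cycle *catches* $y$ in a given round if:

- its $2k$ lines are distinct and contain no position selected in an earlier round;
- for each $j$, the union of these lines meets $C_j$ exactly in $x_j$.

*2) Probability of a catch.* Condition on the earlier rounds. Suppose that they selected at most $R_0$ positions, and that these meet a line through $y$ with $\mu$-probability at most $1/2$. We claim that $y$ is caught with probability at least
$$\pi=\tfrac15\big(1+e^{\eta N}\sqrt I/2^N\big)^{-1}.\tag{A.2}$$

Draw a cycle $\omega$ with cut $S\sim\mu$ and independent uniform remaining rows and columns. As a function of the current round, put
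$$Q=\theta^{-(2k-1)}\Pr\nolimits_\omega(\omega\text{ catches }y).$$
The random lines repeat or meet earlier positions with probability $O(R_0L/\sqrt I)=o(1)$. An unwanted new selection occurs on the $2k$ lines with probability $O(L\sqrt I\theta)=o(1)$. Hence $\mathbb EQ\ge1/2-o(1)$.

For two independent cycles,
$$\mathbb EQ^2\le\sum_{J\subseteq[2k-1]}\theta^{-|J|}\Pr(x_j=x'_j\text{ for all }j\in J).$$
Fix their cuts $S,S'$ and put $\Delta=|S\triangle S'|$. Omit one index, and reveal the other positions by moving from $y$ towards that index in both directions. Each step resamples the coordinates in a set $A$ for one cycle and in $A'$ for the other, where $(A,A')$ is $(S,S')$ or the pair of complements. Since $I_{A\cup A'}^2=I_AI_{A'}I_{A\triangle A'}$, the conditional probability of a coincidence is at most
$$1/I_{A\cup A'}\le\theta z,\qquad z=Le^{\gamma N}2^{-\Delta/2}.$$
A proper subset $J$ therefore contributes at most $\mathbb Ez^{|J|}$, and the full set at most $\theta^{-1}\mathbb Ez^{2k-2}$. Moreover,
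$$\mathbb E\,2^{-j\Delta/2}\le4\Big(\frac{1+2^{-j/2}}2\Big)^N.$$
As $e^{0.1}(1+2^{-1/2})/2<1$, the nonempty proper subsets contribute $o(1)$. The full set contributes at most
$$4L^{2k}e^{2k\gamma N}(1+2^{1-k})^N\sqrt I/2^N\le e^{\eta N}\sqrt I/2^N.$$
Now $\Pr(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2$ gives (A.2).

*3) Number of positions caught.* The first round catches at least $\pi I$ positions on average. Some outcome with at most $R_0$ selected positions therefore catches at least $\pi I/2$.

Now assume $e^{\eta N}\sqrt I\le2^N$, so that $\pi\ge1/10$. Fix $y$, and let $b(x)$ be the $\mu$-probability that $x$ lies on a line through $y$. Then $\sum_xb(x)\le2L\sqrt I$, and $b(x)\le2^{2-d}$ at Hamming distance $d$ from $y$.

A position within distance $\lceil4\log_2N\rceil$ of $y$ is selected with probability at most $e^{o(N)}\theta$. The sum of $b(x)$ over the more distant selected positions has mean $o(1)$ and independent terms bounded by $2/N^4$. The exponential Markov inequality with parameter $N^3$ shows that it exceeds $1/2$ with probability at most $e^{-N^2}$.

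Thus the probability that at most $R_0$ positions are selected, but $y$ is missed throughout the first or the last $N^2$ rounds, is at most
$$e^{o(N)}\theta+e^{-N^2}+2(0.9)^{N^2}=o(R_0/I).$$
So some outcome selects at most $R_0$ positions and catches all but at most $R_0$ positions in both halves.

*4) Values of the entries.* Build $X$ round by round. At the positions of $C_j$, add $\epsilon\tau$ for odd $j$ and $\epsilon$ for even $j$, each multiplied by its own generic factor in $[1,2]$. Here $\epsilon>0$ depends on the round and $|\tau|>0$ is fixed. Take $\tau$ real, except that over $\mathbb C$ we take $\tau^k$ imaginary in the last $N^2$ rounds.

When $y$ is caught, the unfolding is the direct sum of the cycle's $k\times k$ block $M$ and another matrix. By genericity they share no singular value. Polynomial interpolation gives a real polynomial $f$ for which $f(\rho_S)X_S$ equals $M^{-H}$ on the block and zero elsewhere.

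The determinant of $M$ is a nonzero real multiple of $\tau^k$. Its cofactor at $y$ is real and has modulus at least $\epsilon^{k-1}$. All other cofactors are $O(|\tau|)\epsilon^{k-1}$. Hence $W(X)$ contains a vector within $O(|\tau|)$ of the basis tensor $\mathbf e_y$, or of $\mathrm i\mathbf e_y$ when $\tau^k$ is imaginary.

These vectors are fixed polynomial expressions in $X$ and $\bar X$. They move by less than $|\tau|$ if the later values of $\epsilon$ are small enough. For small $|\tau|$, vectors this close to distinct orthonormal vectors are independent. Since $X\in\mathcal S_{R_0}$, both bounds follow. ∎

### A.2. Reduction to the tangent space

The second half of the next proof is an analogue of tangent-space results for catalecticant matrices [17].

**Lemma A.2.** *If $R\ge2$, $K^2R\le\sqrt{I/K}$ and $w_{R+1}=w_R$, then $\mathcal K(X)\subseteq\mathcal T$ for generic $X\in\mathcal S_R$.*

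**Proof.** Put $U_S=\operatorname{span}_{\mathbb F}\{p_{r,S}\}$. For a cut with $I_S,I_{S^c}\ge R$, let $\Pi_S$ be the orthogonal projection onto $U_S^\perp\otimes U_{S^c}^\perp$. Expanding minors in singular-vector coordinates gives
$$s_{R+1}(\rho_S(X+Y))=s_R(\rho_S(X))\,\|\Pi_SY\|^2+O(\|Y\|^3).$$
For rank-one $q$, the hypothesis implies $W(X+\epsilon q)\to W(X)$ as $\epsilon\to0$. Taking the gradient at $Y=\epsilon q$ and dividing by $\epsilon$ shows that $\Pi_Sq\in W(X)$. Consequently each $T\in\mathcal K(X)$ satisfies
$$T\in U_S\otimes V_{S^c}+V_S\otimes U_{S^c}\tag{A.3}$$
for all these cuts. So does each element of $\mathcal T$.

Fix $S$ with $I_S,I_{S^c}\ge K^2R$. The partial products on either side stay independent after two modes are deleted. Write
$$T=\sum_r(x_r\otimes p_{r,S^c}+p_{r,S}\otimes y_r).$$
Fix $r$, and let $\delta_r$ be a functional with $\delta_r(p_{s,S^c})=\delta_{rs}$. If $h$ is a functional in a mode $n\in S$ that annihilates $a_r^{(n)}$, then $h\otimes\delta_r$ annihilates $U_{S^c\cup n}$. Applying (A.3) to $S\setminus n$ gives
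$$h(x_r)=\sum_s\alpha_s(h)\,p_{s,S\setminus n},$$
with $\alpha_s$ linear in $h$. For such a functional $h'$ in another mode $n'\in S$, contracting in both orders gives
$$\alpha_s(h)\,h'(a_s^{(n')})=\alpha_s(h')\,h(a_s^{(n)}).$$
For $s\ne r$ it follows that $\alpha_s(h)=\beta_sh(a_s^{(n)})$, with $\beta_s$ independent of $n$ and $h$. Also $\alpha_r(h)=h(v_n)$ for some vector $v_n$. The tensor
$$x_r-\sum_{s\ne r}\beta_sp_{s,S}-\sum_{n\in S}v_n\otimes p_{r,S\setminus n}$$
is annihilated by every such $h$, so it is a multiple of $p_{r,S}$.

Modulo $\mathcal T$, we may therefore assume $T=\sum_{r\ne s}m_{rs}\,p_{r,S}\otimes p_{s,S^c}$. Fix $r\ne s$, $n\in S$ and $n'\notin S$. Choose functionals $h$ in mode $n$ and $h'$ in mode $n'$ with
$$h(a_s^{(n)})=h'(a_r^{(n')})=0,\qquad h(a_r^{(n)})=h'(a_s^{(n')})=1.$$
Contract $T$ with $h$, with $h'$, and with the dual functionals that select $p_{r,S\setminus n}$ and $p_{s,S^c\setminus n'}$. The result is $m_{rs}$. It vanishes by (A.3) for the cut $(S\setminus n)\cup n'$. ∎

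### A.3. Isospectral motions of a low-rank model

We need an elementary case of the familiar independence of tangent spaces to rank-one tensors. A dot denotes the derivative at $t=0$, and *stationary* means that this derivative is zero.

**Lemma A.3.** *Let $c_j(t)$ and $u_{j,n}(t)$ be differentiable scalars, where $1\le j\le m$, $n\in\Lambda$ and $|\Lambda|\ge2m$. Suppose that for each $n$ the values $u_{j,n}(0)$ are distinct. If $\sum_jc_j\prod_{n\in S}u_{j,n}$ is stationary for all $S\subseteq\Lambda$, then $\dot c_j=0$ and $c_j\dot u_{j,n}=0$ for all $j,n$.*

**Proof.** The tensor $\sum_jc_j\bigotimes_n(1,u_{j,n})$ is stationary. Fix $j$ and $n$. To each $j'\ne j$ assign two modes of its own, different from $n$, and contract them with functionals annihilating $(1,u_{j',\cdot}(0))$. Contract the other modes, except $n$, with $(1,0)$. The terms $j'\ne j$ then vanish to second order. Thus $c_j\kappa\,(1,u_{j,n})$ is stationary, where $\kappa$ is a function of the $u_{j,\cdot}$ with $\kappa(0)\ne0$. This gives $c_j\dot u_{j,n}=0$ for every $n$, and then $\dot c_j=0$. ∎

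**Lemma A.4.** *There is $c_K>0$ with the following property. Let $K^2\le R\le\min(c_K\sqrt I,\,2^N/(8NK))$, and let the factors be generic. If $\dot p_r\in T_{p_r}$ and $\sum_r\dot p_r\in\mathcal K(X)$, then $\dot p_r=Ap_r$ for all $r$, with a single $A\in\mathfrak g$.*

**Proof.** Put $m=K^2$. If $A=\sum A_n\in\mathfrak g$ annihilates $p_1,\dots,p_m$, each $A_n$ has $m>I_n$ generic eigenvectors. Each $A_n$ is then scalar, and $A=0$. The assertion is therefore a maximal-rank condition. It suffices to verify it at one tuple whose first $m$ terms are generic. We use induction on $R$.

*1) The case $R=m$.* With $g_{ij}^{(n)}=\langle a_i^{(n)},a_j^{(n)}\rangle$,
$$\operatorname{tr}\rho_S^2=\sum_{i,j,k,l}\langle p_j,p_i\rangle\langle p_l,p_k\rangle\prod_{n\in S}\frac{g_{jk}^{(n)}g_{li}^{(n)}}{g_{ji}^{(n)}g_{lk}^{(n)}}.$$
The $g_{ij}$ are pairwise coprime polynomials, apart from the identity $g_{ij}=g_{ji}$ over $\mathbb R$. Formally different ratios thus have different generic values. A ratio equals 1 if $i=k$ or $j=l$. Otherwise nothing cancels, so terms with the same ratio have the same coefficient. By Lemma A.3, all ratios are stationary, as are all coefficients with $i\ne k$ and $j\ne l$.

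In a fixed mode, the numbers $\gamma_{ij}=\dot g_{ij}/g_{ij}$ therefore satisfy $\gamma_{jk}+\gamma_{li}=\gamma_{ji}+\gamma_{lk}$. Hence $\gamma_{ij}=\bar\nu_i+\nu_j$, where $\nu_j=\gamma_{1j}-\gamma_{11}/2$. The velocities $\dot a_j-\nu_ja_j$ leave the Gram matrix stationary. As the $a_j$ span the space, these velocities equal $A_na_j$ for a skew-Hermitian $A_n$.

After subtracting an element of $\mathfrak g$, we have $\dot p_j=\lambda_jp_j$. The stationary coefficients give $\lambda_i+\lambda_k+\bar\lambda_j+\bar\lambda_l=0$ whenever $i\ne k$ and $j\ne l$. So the $\lambda_j$ are equal and have zero real part, as required.

*2) An auxiliary claim.* Let $\mathbf p=(p_1,\dots,p_R)$ with $R\ge m$, and let $q$ have rank one. Put $h_S(\mathbf p,q)=s_{R+1}(\rho_S(X+q))$. By the Cauchy–Binet formula, this is the product of the Gram determinants of the $R+1$ partial products on $S$ and on $S^c$. We claim that, generically, a velocity $\dot q\in T_q$ that leaves every $h_S(\mathbf p,\cdot)$ stationary has the form $\lambda q$ with $\operatorname{Re}\lambda=0$. This is again a maximal-rank condition, so one example suffices.

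In each mode choose $m$ pairwise nonparallel unit vectors, two of them orthogonal, whose projectors span the Hermitian matrices. Reserve disjoint triples of modes, one for each pair $k<l\le m$ and one for each of $p_1,\dots,p_m,q$. Then choose the terms as follows.

- In each mode, distribute the $m$ vectors among $p_1,\dots,p_m$. On the triple of a pair $k,l$, give $p_k$ and $p_l$ orthogonal factors.
- Take $q=\bigotimes q^{(n)}$ generic.
- For $r>m$, make the factors of $p_r$ orthogonal to those of $p_k$ on the triple of $p_k$, and to those of $q$ on the triple of $q$. Take them generic elsewhere.

Given any mode, extend it by unreserved modes to a set $\Lambda$ of size $2(m+1)^2$. Fix the side of every mode outside $\Lambda$. Do this so that each reserved triple has a fixed mode on both sides, and the fixed unreserved modes on each side have product of lengths at least $R$. This is possible for small $c_K$.

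For each resulting cut, the $p_{r,S}$ are independent, and so are the $p_{r,S^c}$. Put $t_{k,n}=|\langle a_k^{(n)},q^{(n)}\rangle|^2/\|q^{(n)}\|^2$. To first order in the motion of $q$, the function $h_S$ is a nonzero constant times
$$\|q\|^2\Big(1-\sum_{k\le m}\prod_{n\in S}t_{k,n}\Big)\Big(1-\sum_{l\le m}\prod_{n\notin S}t_{l,n}\Big).$$
Set $t_{0,n}=1$ and expand as a function of $S\cap\Lambda$. After the terms with $k=l$ are combined, the ratios $t_{k,n}/t_{l,n}$ are distinct for generic $q$. Lemma A.3 for the terms $(k,0)$ gives $\dot t_{k,n}=0$ in the given mode, and hence in every mode. So the line of each $q^{(n)}$ is stationary. The coefficient of $(k,0)$ then shows that $\|q\|$ is stationary, which proves the claim.

*3) From $R$ to $R+1$.* Take $\mathbf p$ and $q$ generic. Suppose that the assertion fails at $(\mathbf p,\epsilon q)$ along a sequence $\epsilon\to0$. There are then kernel vectors $(\dot{\mathbf p},\epsilon\dot q)$ with $\dot{\mathbf p}\perp\mathfrak g\mathbf p$ and $\|(\dot{\mathbf p},\dot q)\|=1$. They satisfy
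$$0=d\Phi_X\Big(\sum\dot p_r\Big)+\epsilon\,d\Phi_X(\dot q)+O(\epsilon\|\dot{\mathbf p}\|+\epsilon^2).$$
The induction hypothesis gives $\dot{\mathbf p}=O(\epsilon)$. A limit point is a unit vector $\dot q$ with $d\Phi_X(\dot q)\in d\Phi_X(\mathcal T)$. Since $h_S(\mathbf p,\epsilon q)=\epsilon^2h_S(\mathbf p,q)$, it also leaves every $h_S(\mathbf p,\cdot)$ stationary.

Over $\mathbb R$ this contradicts the claim. Over $\mathbb C$ it gives $d\Phi_X(\mathrm iq)\in d\Phi_X(\mathcal T)$ for generic $q$, hence for all $q$. Thus $w_R\le2RNK\le2^{N-2}$.

However, $w_2\ge2^{N-1}-1$. To see this, take two components with positive entries and nonparallel factors. The $2^N$ tensors $p_{1,S}\otimes p_{2,S^c}$ are independent. Each $\rho_SX_S$ is a combination of $p_1$, $p_2$, $p_{1,S}\otimes p_{2,S^c}$ and $p_{2,S}\otimes p_{1,S^c}$ with positive coefficients. The $2^{N-1}-1$ unfoldings thus give independent vectors. This contradiction completes the induction. ∎

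### A.4. Completion of the proof

Part (a) follows from Lemma A.1 with $\eta/2$.

For (b), apply that lemma with $e^\eta\sqrt{4-\delta}\le2$. Since $D-2R_0\le w_{R_0}$ and $w_R\le D$, some $R\in[R_0,3R_0]$ has $w_{R+1}=w_R$. Lemmas A.2 and A.4 give $\mathcal K(X)=\mathfrak gX$ at a generic $X\in\mathcal S_R$.

By (A.1) and semicontinuity, $\dim\mathcal K\ge\dim\mathfrak g$ everywhere. Both $\dim\mathfrak gX$ and $\dim W(X)$ therefore attain their maximal values at this $X$. They do so generically on every larger $\mathcal S_{R'}$ as well, and $3R_0\le\sqrt{I/K}$. ∎

## Appendix B. Proof of Theorem 4.2(a)

Working outside a set of codimension two is an idea familiar from generic global rigidity [16]. Here it becomes possible because Theorem 4.1 also applies after modes are merged.

For a triple $E\subset[N]$, let $\Phi_E$ consist of the components of $\Phi$ whose cuts do not split $E$. The merged format has order $N-2$, lengths at most $K^3$, and $I\le(4-\delta/2)^{N-2}$. Hence
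$$\Sigma_E=\{X:\operatorname{rank}d\Phi_E<D-\dim\mathfrak g_E\}$$
is a proper algebraic set. It is invariant under the connected group $G_E$ of $\mathfrak g_E$, and
$$\ker(d\Phi_E)_X=\mathfrak g_EX\qquad(X\notin\Sigma_E\cup\mathcal F).\tag{B.1}$$

### B.1. The critical set

The first lemma is a version of the universality of quantum gates on few sites [18].

**Lemma B.1.** *For disjoint $S_1,S_2,S_3$ with $|S_2|\ge2$, the algebras $\mathfrak u_{S_1\cup S_2}$ and $\mathfrak u_{S_2\cup S_3}$ generate $\mathfrak u_{S_1\cup S_2\cup S_3}$.*

**Proof.** For coordinate projectors $P,Q$ of rank one,
$$[P\otimes b\otimes1,\,1\otimes b'\otimes Q]=P\otimes[b,b']\otimes Q.$$
The brackets $[b,b']$ span the traceless part of $\mathfrak u_{S_2}$. We thus obtain plane rotations $uv^H-vu^H$. Conjugating by the two connected groups gives all such rotations within a slice on which the $S_1$-index or the $S_3$-index is fixed. These slices connect all positions, so the rotations generate all traceless skew-Hermitian operators. The scalars are already present. ∎

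Put $d=D-\dim\mathfrak g$ and
$$\Sigma=\{\operatorname{rank}d\Phi<d\}\cup\mathcal F,\qquad V^\circ=V\setminus\Phi^{-1}(\Phi(\Sigma)).$$
Since $\Phi$ is proper, $V^\circ$ is open.

**Lemma B.2.** *$\dim(V\setminus V^\circ)\le D-2$.*

**Proof.** Suppose that the proper algebraic cone $\{\operatorname{rank}d\Phi<d\}$ has an irreducible component $H$ of dimension $D-1$. If triples $E,E'$ share at most one mode, then $\mathfrak g_E\cap\mathfrak g_{E'}=\mathfrak g$. Outside $\mathcal F$ this gives $\mathfrak g_EX\cap\mathfrak g_{E'}X=\mathfrak gX$. By (B.1),
$$H\subseteq\Sigma_E\cup\Sigma_{E'}\cup\mathcal F.$$
By (A.1), $H$ is a component of $\Sigma_E$ or of $\Sigma_{E'}$. It is therefore invariant under $G_E$ or $G_{E'}$.

So either $H$ is invariant for all triples, or it is invariant for all triples that meet some fixed triple in at most one mode. By Lemma B.1, these groups generate a group that is transitive on spheres. The cone $H$ would then be all of $V$, a contradiction. Hence $\dim\Sigma\le D-2$.

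On $\Sigma\setminus\mathcal F$, the fibres of $\Phi$ have dimension at least $\dim\mathfrak g$. Together with (A.1), this gives $\dim\Phi(\Sigma)\le d-2$. Outside $\Sigma$ the fibres have dimension exactly $\dim\mathfrak g$, and the lemma follows. ∎

If $F$ is a local analytic map with $\Phi\circ F=\Phi$, then
$$dF_X(AX)\in\mathfrak g_EF(X)\qquad(A\in\mathfrak u_E,\ X\in V^\circ\setminus\Sigma_E).\tag{B.2}$$
Indeed, $F(X)\notin\mathcal F$ by the definition of $V^\circ$. The chain rule shows that $F(X)\notin\Sigma_E$ and that $d\Phi_E$ annihilates $dF_X(AX)$. So (B.1) applies.

### B.2. Recovering four modes

Fix $B\subset[N]$ with $|B|=4$. Call two matrices on $V_B$ *equivalent* if they differ by unitary changes of basis in the four modes and possibly a conjugation. The next construction resembles the W-type tensors, whose spectral rigidity is studied in [8].

**Lemma B.3.** *For each positive definite $\rho$ on $V_B$ there is $X^*$ with $\rho_B(X^*)=\rho$ such that every $X'$ isospectral to $X^*$ has $\rho_B(X')$ equivalent to $\rho$.*

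**Proof.** Normalize $\operatorname{tr}\rho=1$. Subtract small multiples of a spanning set of rank-one projectors from $\rho$, diagonalize the remainder, and split every term into three equal copies. This gives $\rho=\sum_m\psi_m\psi_m^H$ with at most $3(K^8+K^4)$ nonzero terms. They span the Hermitian matrices, and $q_m=\|\psi_m\|^2<1/3$.

Assign to each $m$ two modes of its own outside $B$, called its *flags*. A flag is *raised* when its index is 2. Let $f_m\in V_{B^c}$ be the basis tensor with index 2 at the flags of $m$ and index 1 elsewhere. Put
$$X^*=\sum_m\psi_m\otimes f_m.$$

Let $X'$ be isospectral to $X^*$. Change bases outside $B$ so that their single-mode matrices agree there, and regard the squared moduli of the entries of $X'$ as probabilities. Each flag of $m$ is raised with probability $q_m$. For flags of different $m,m'$, the probability that neither is raised is
$$1-q_m-q_{m'}+\Pr(\text{both are raised}).$$
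This is a diagonal entry of their two-mode matrix, whose largest eigenvalue is $1-q_m-q_{m'}$. So they are never raised together. As $\sum q_m=1$, any choice of one flag for each $m$ contains exactly one raised flag. The two flags of each $m$ therefore agree, and
$$X'=\sum_m\psi'_m\otimes f_m,\qquad\|\psi'_m\|^2=q_m.$$

For $A\subseteq B$, let $\tau_m$ be the partial trace of $\psi_m\psi_m^H$ over $B\setminus A$. If $S$ consists of $A$ and one flag of each $m\notin J$, then
$$\operatorname{tr}\rho_S(X^*)^j=\sum_{m\notin J}\operatorname{tr}\tau_m^j+\operatorname{tr}\Big(\sum_{m\in J}\tau_m\Big)^j.$$
The same formula holds for $X'$. By inclusion–exclusion over $J$, the numbers $\operatorname{tr}\tau_m\tau_{m'}$ and $\operatorname{Re}\operatorname{tr}\tau_m\tau_{m'}\tau_{m''}$ agree for the two tensors when the indices are distinct. For $A=B$, equality in the Cauchy–Schwarz inequality shows that the three copies of a term have equal $\psi'_m\psi_m'^H$. So the numbers also agree for repeated indices.

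It follows that $\psi_m\psi_m^H\mapsto\psi'_m\psi_m'^H$ extends to a linear isometry $\Theta$ of the Hermitian matrices that preserves $\operatorname{tr}M^3$. By polarization, $\Theta$ preserves the product $MM'+M'M$. Every linear bijection with this property has the form $M\mapsto UMU^H$ or $M\mapsto U\bar MU^H$, with $U$ unitary [19]. After conjugating $X'$ if necessary, assume the first form.

Taking $A=\{n\}$ shows that $\Theta$ preserves $\|\operatorname{tr}_{B\setminus n}M\|$. It thus preserves the kernel of this partial trace and its orthogonal complement, which consists of the Hermitian operators on mode $n$. So $U$ normalizes the matrix algebra of every mode, and is a product of single-mode unitaries. Finally, $\rho_B(X')=\Theta(\rho)$. ∎

**Lemma B.4.** *For generic $X$, every isospectral $X'$ has $\rho_B(X')$ equivalent to $\rho_B(X)$.*

**Proof.** Near each $X\in V^\circ$, the map $\Phi$ is a submersion onto a $d$-dimensional analytic manifold germ $\mathcal M_X$. Its local fibres lie in $G$-orbits. Call an isospectral $X'$ a *twin* of $X$ if $\mathcal M_{X'}=\mathcal M_X$. For generic $X$, the set $\Phi(V)$ is itself a $d$-manifold near $\Phi(X)$, so all isospectral tensors are twins.

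We first describe the twins of points near a given $X\in V^\circ$. Cover its compact fibre by finitely many small connected submersion charts $O_j$, centred at points $X_j$ of the fibre. By properness, these charts also cover all nearby fibres.

If $X_j$ is not a twin of $X$, then $O_j$ contains no twin of a nearby point. Otherwise the analytic equations of $\mathcal M_X$, composed with $\Phi$, would vanish on an open part of $O_j$ and hence on all of it. If $X_j$ is a twin, a local section gives an analytic map $F_j$ near $X$, with values in $O_j$ and $\Phi\circ F_j=\Phi$. The twins of a nearby $Y$ are therefore exactly the orbits $GF_j(Y)$.

Let $f$ be a real polynomial in $\rho_B$ that is invariant under equivalence. Let $\varphi(Y)$ be the maximum of $f$ over the twins of $Y$, so that locally $\varphi=\max_jf\circ F_j$. For a triple $E\subset B^c$, the function $f$ is $G_E$-invariant. By (B.2) and continuity, each $f\circ F_j$ is annihilated by the vector fields $AY$ with $A\in\mathfrak u_E$. Taking brackets and using Lemma B.1 extends this to $\mathfrak u_{B^c}$.

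For positive definite $\rho$, these fields span the tangent spaces of the connected Stiefel manifold
$$\mathcal O_\rho=\{Y:\rho_B(Y)=\rho\}.$$
Hence $\varphi$ is locally constant on $\mathcal O_\rho\cap V^\circ$. For generic $\rho$, Lemma B.2 shows that this set has a complement of codimension at least two in $\mathcal O_\rho$. It is then connected and dense, and $\varphi$ is constant on it.

Take $\rho=\rho_B(X)$, and let points of this set converge to the tensor $X^*$ of Lemma B.3. A subsequence of their maximizing twins converges to a tensor isospectral to $X^*$. Thus $\varphi(X)=f(X^*)=f(X)$. Applying this to $f$ and $-f$ shows that $f$ is constant on the twins of $X$. Invariant polynomials separate the orbits of a compact group, and the lemma follows. ∎

### B.3. From four modes to the whole tensor

A generic $X$ has the following property.

(★) If $S,S'$ are disjoint and nonempty with $|S\cup S'|\le4$, every unitary $U_S\otimes U_{S'}$ that fixes $\rho_{S\cup S'}$ is scalar. Over $\mathbb C$, no such product carries $\bar\rho_{S\cup S'}$ to $\rho_{S\cup S'}$.

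To see this, use eigenbases of $\rho_S$ and $\rho_{S'}$, whose eigenvalues are generically simple. Any such unitary is diagonal in these bases. Among matrices with diagonal partial traces, a generic one has no zero entry, which forces a diagonal unitary that fixes it to be scalar. Over $\mathbb C$ it also has a nonreal product $\rho_{ab}\rho_{bc}\rho_{ca}$, which excludes conjugation.

Let $X'$ be isospectral to a generic $X$. Lemma B.4 supplies an equivalence for each four-element set $B$. If two such sets share at least two modes, (★) shows that their equivalences agree on the use of conjugation and, up to scalars, on the shared modes. They therefore combine into one equivalence of tensors. After applying it,
$$\rho_B(X')=\rho_B(X)\qquad\text{for all }|B|=4.\tag{B.3}$$

Suppose that the theorem fails. The set of $X$ having an inequivalent isospectral partner that satisfies (B.3) is semialgebraic, and it must then have interior points. By semialgebraic choice and generic analyticity [15], such a partner $F(X)$ can be chosen analytically on an open ball of generic tensors.

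For $A\in\mathfrak u_E$, equation (B.2) gives $dF_X(AX)=A'F(X)$ with $A'\in\mathfrak g_E$. Write $A-A'=H_E+\sum_{n\notin E}H_n$. Differentiating (B.3) for $B=E\cup\{n\}$ gives
$$[H_E+H_n,\rho_B(X)]=0.$$
By (★), $H_E$ and all $H_n$ are scalar. Viewing $F(X)$ as a vector and putting $P(X)=F(X)F(X)^H$, we obtain
$$dP_X(AX)=[A,P(X)].\tag{B.4}$$

This says that the vector field $(AX,[A,P])$ is tangent to the graph of $P$. Tangency is preserved by brackets, so Lemma B.1 extends (B.4) to every skew-Hermitian operator $A$ on $V$.

In particular, $P(X)$ commutes with every such $A$ satisfying $AX=0$. This forces $F(X)$ to be a scalar multiple of $X$. The two tensors have the same norm, so they are equivalent. This contradiction proves the theorem. ∎
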